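\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Likelihood-Only Estimation and the Limits of Consistent Robust Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximum tangent likelihood estimation (MTE), trimmed likelihood and $\rho$-estimation use a model only through its density values at the observations. We ask how robust such a \emph{likelihood-only} estimator can be if it is consistent on clean data in every model of Vapnik--Chervonenkis type. No additivity, smoothness or equivariance is assumed. Let an adversary replace a fraction $\eps$ of the sample. For linear regression with Gaussian covariates and errors, fixed dimension and known error variance, we show that the smallest possible asymptotic maximum bias is $(e+o(1))\,\eps\ln(1/\eps)$ as $\eps\to0$, where $e=2.718\ldots$. With unknown variance the order is the same. In comparison, the bias of MTE is at least of order $\sqrt\eps$, and order $\eps$ is attainable if either of our two requirements is dropped. We also give a model with two distributions in which the requirements force a total variation error of order $\sqrt\eps$. The matching upper bounds come from one new estimator, which applies the weight function of MTE to likelihood ratios. In Gaussian regression with $d$ variables and a known sparsity bound $s$, its error is at most of order $\eps\ln(1/\eps)+\sqrt{s\ln(dn)/n}$ whenever this quantity is small. We do not claim that it can be computed efficiently.
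\end{abstract}

\section{Introduction}\label{sec.intro}

A common way to make maximum likelihood robust is to keep the likelihood values of the observations and change how they are combined. The resulting methods apply to any model whose density can be evaluated. In this article we determine how far this approach can go without giving up consistency.

Let $\bz_1,\dots,\bz_n$ be observations and let $f(\bz;\theta)$ be a model density. \citet{Qin2017} proposed the maximum tangent likelihood estimator (MTE)
\begin{align}
\tilde\theta=\arg\max_{\theta}\sum_{i=1}^n\ln_t(f(\bz_i;\theta)),\label{eq.MTE}
\end{align}
and a penalized version for variable selection. Here $\ln_t$ equals $\ln$ above $t$ and follows the tangent line below $t$, so that each score receives the weight $\min\{1,f(\bz_i;\theta)/t\}$. The criterion involves no integral of the model. Like trimmed likelihood \citep{Hadi1997}, L$q$-likelihood \citep{Ferrari2010} and $\rho$-estimation \citep{BBS2017,BB2018}, it has the form
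\begin{align}
\hat\theta=\mathcal T_n(\ell_1,\dots,\ell_n),\qquad \ell_i(\theta)=f(\bz_i;\theta),\label{eq.LO}
\end{align}
with a map $\mathcal T_n$ that does not depend on the model. We call such estimators \emph{likelihood-only}.

One limitation of MTE, noted by its authors, is that its limit on clean data can differ from the true parameter in a general model. Another is that in regression, where it minimizes a bounded function of the residuals, a fraction $\eps$ of leverage points produces a bias of order $\sqrt\eps$ \citep{MYZ1989}. The best possible order is $\eps$ \citep{Gao2020}. It is natural to ask whether some other choice of $\mathcal T_n$ removes both limitations.

We show that none does, and we find the best that can be done. For Gaussian linear regression with fixed dimension and known error variance, let $B(\eps)$ be the asymptotic maximum bias when a fraction $\eps$ of the sample may be replaced. Then
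\begin{align}
\inf B(\eps)=(e+o(1))\,\eps\ln(1/\eps)\qquad\text{as }\eps\to0,\label{eq.main}
\end{align}
where the infimum is over the likelihood-only estimators that are consistent in the sense of Definition \ref{def.LO}.

Limits of this kind have been studied for narrower classes of estimators. \citet{Bernardo1979} showed that the logarithm is essentially the only smooth proper scoring rule that depends on the density only at the observed point. That result concerns additive criteria. \citet{YZ1993} obtained a lower bound of order $\sqrt\eps$ for residual admissible regression estimators, and \citet{HS1993} obtained lower bounds for locally linear estimators. \citet{Aiyer2026} showed that the log-likelihood score cannot rank distributions by total variation distance. On the positive side, density power divergence \citep{Basu1998} and minimum distance estimation \citep{Yatracos1985,DL1988} combine consistency and robustness by integrating the model. The closest work to ours is the theory of $\rho$-estimators. They are likelihood-only, consistent and robust in Hellinger distance, and their risk bounds give a bias of order at most $\sqrt\eps$ in regression. The rate $\eps\ln(1/\eps)$ is known for algorithms designed for Gaussian regression \citep{DKS2019}.

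Our first contribution is a set of lower bounds that hold for every consistent estimator of the form \eqref{eq.LO}. To our knowledge they are the first to separate this class from unrestricted estimators. Our second contribution is an estimator in this class that is robust in Hellinger distance and improves the regression guarantee from $\sqrt\eps$ to $\eps\ln(1/\eps)$.

Section \ref{sec.LO} defines the class and states the lower bounds. Section \ref{sec.TRE} introduces the new estimator and gives its properties in general models and in fixed and high-dimensional regression. Section \ref{sec.concl} concludes. All proofs are in the supplementary materials that follow.

\section{Likelihood-Only Estimation}\label{sec.LO}

\subsection{Definitions and Connections to the Likelihood Principle}

A \emph{model} indexed by $\Theta$ consists of a sample space $\mathcal Z$, a $\sigma$-finite measure $\mu$, and probability densities $f(\cdot;\theta)$ with respect to $\mu$, specified at every point. We write $P_\theta$ for the distributions, $\TV$ for total variation distance, and $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. We call the model a \emph{VC model} if the sets
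\[
A(\theta,\theta',u)=\{\bz: f(\bz;\theta')>u f(\bz;\theta)\},\qquad \theta,\theta'\in\Theta,\ u>0,
\]
form a Vapnik--Chervonenkis class. Finite-dimensional exponential families and normal linear regression are examples. We follow the usual measurability conventions for such classes.

\begin{definition}\label{def.LO}
A likelihood-only estimator is a sequence of possibly randomized maps $\mathcal T_n$ as in \eqref{eq.LO}. The maps may depend on $\Theta$, but not otherwise on the model. The estimator is consistent if $h(P_{\hat\theta},P_\theta)\to0$ in probability under i.i.d.\ sampling from $P_\theta$, for every VC model indexed by $\Theta$ and every $\theta\in\Theta$.
\end{definition}

\begin{definition}
In an $\eps$-contaminated sample from $P$, an adversary inspects $n$ independent draws from $P$ and replaces at most $\eps n$ of them by arbitrary points of $\mathcal Z$.
\end{definition}

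The map $\mathcal T_n$ receives the whole functions $\ell_i$. It may therefore use derivatives in $\theta$, penalties, priors, pairwise tests, several stages and data-driven tuning. Within one model this is hardly a restriction, since $\ell_i$ often determines $\bz_i$. The restriction comes from having to use the same map in every model with the same likelihood functions, as the likelihood principle recommends \citep{BW1988}.

Such models arise naturally. Suppose that a Brownian motion $W$ with drift $\beta$ is stopped at a bounded, positive, data-dependent time $\tau$, and that we record $x=\sqrt\tau$ and $y=W_\tau/\sqrt\tau$. The likelihood is proportional to that of the normal regression of $y$ on $x$, although $y-x\beta$ need not be symmetric. The following lemma gives a general source of models that share their likelihood functions.

\begin{lemma}[Companion models]\label{lem.comp}
Consider a VC model and $\theta_1\in\Theta$. Let $Q$ be a distribution on $\mathcal Z$ under which $f(\bz;\theta_1)>0$ almost surely, and suppose that
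\begin{align}
\int\frac{f(\bz;\theta)}{f(\bz;\theta_1)}\,dQ\le1\qquad\text{for all }\theta\in\Theta.\label{eq.comp}
\end{align}
Then there is a VC model on $\mathcal Z\cup\{*\}$ whose densities equal $f$ on $\mathcal Z$ and whose distribution at $\theta_1$ is $Q$.
\end{lemma}

A likelihood-only estimator cannot tell a contaminated sample with law $Q$ from a clean sample of the companion model. Condition \eqref{eq.comp} is familiar in other roles. It characterizes mixture maximum likelihood estimates \citep{Lindsay1983}, and it appears in the theory of e-variables \citep{LRR2025}.

\subsection{Lower Bounds for General Models}

\begin{theorem}[Two distributions]\label{thm.two}
Let $0<\alpha<\sqrt\eps<1$. There is a model $\{P_0,P_1\}$ on three points, and an $\eps$-contamination of $P_0$, under which every consistent likelihood-only estimator satisfies $\TV(P_{\hat\theta},P_0)\ge\alpha/2$ with probability tending to one.
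\end{theorem}

The estimator of \citet{Yatracos1985} has asymptotic total variation error at most $2\eps$ in every VC model. Theorem \ref{thm.two} shows that no modification of MTE or of $\rho$-estimation has such a guarantee unless it uses more than the likelihood values.

\begin{theorem}[Exponential families]\label{thm.exp}
Let $f(\bz;\theta)=\exp\{\theta T(\bz)-\psi(\theta)\}$, where $\Theta\subset\R$ is the natural parameter space and is open. Suppose that $0<P_{\theta_0}(T>c)<\eps$ and that $T$ is not almost surely constant on $\{T\le c\}$. Under some $\eps$-contamination of $P_{\theta_0}$, every consistent likelihood-only estimator converges in probability to the solution $\theta_1$ of
\[
\psi'(\theta_1)=\E_{\theta_0}(T\mid T\le c).
\]
\end{theorem}

Thus, when a tail is deleted, all these estimators have the same bias as maximum likelihood. For the mean of a normal distribution with unit variance, the resulting bound is asymptotic to $\eps\sqrt{2\ln(1/\eps)}$. A likelihood-only estimator with bias $O(\eps)$ at this model must therefore be inconsistent at another.

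Deleting a tail is a standard way to obtain lower bounds over nonparametric classes such as the sub-Gaussian distributions \citep[see][]{LM2021}. The additional fact needed here is that the truncated law satisfies \eqref{eq.comp} exactly.

\subsection{Lower Bounds for Linear Regressions}

Let $\bz=(\bx,y)$ follow
\begin{align}
y=\bx^T\bb_0+\sigma_0Z,\qquad \bx\sim N(\mathbf 0,\Sigma),\qquad Z\sim N(0,1),\label{eq.lreg}
\end{align}
where $\bx\in\R^d$ and $Z$ are independent and $\Sigma$ is positive definite. The density is $f(\bz;\bb,\sigma)=\sigma^{-1}\varphi((y-\bx^T\bb)/\sigma)$, where $\varphi$ is the standard normal density. The parameter is $\theta=\bb\in\R^d$ if the variance is known, and $\theta=(\bb,\sigma)\in\R^d\times(0,\infty)$ otherwise. We measure error by
\[
b(\bb)=\|\Sigma^{1/2}(\bb-\bb_0)\|_2/\sigma_0 .
\]
The \emph{maximum bias} $B(\eps)$ is the infimum of the numbers $b$ such that $P(b(\hat\bb)>b)\to0$ as $n\to\infty$, uniformly over $\eps$-contaminations. Here $d$, $\bb_0$, $\sigma_0$ and $\Sigma$ are fixed and arbitrary.

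\begin{theorem}[Known or unknown variance]\label{thm.reg}
For $0<\eps<1$, define $c$ by $P(|Z|>c)=\eps$. Every consistent likelihood-only estimator satisfies
\[
B(\eps)\ge\frac{c\,\varphi(c)}{1-\eps-c\,\varphi(c)}.
\]
The right side equals $(1+o(1))\,\eps\ln(1/\eps)$ as $\eps\to0$.
\end{theorem}

The adversary in Theorem \ref{thm.reg} only truncates the distribution. When the variance is known, it gains a further factor $e$ by moving the deleted mass to points of high leverage.

\begin{theorem}[Known variance]\label{thm.sharp}
Suppose that the variance is known. For every $\xi>0$ there is $\eps_0>0$, depending only on $\xi$, such that for $0<\eps<\eps_0$ the bound
\[
B(\eps)\ge(e-\xi)\,\eps\ln(1/\eps)
\]
holds in each of the following cases.

(a) The dimension is arbitrary, and the estimator is likelihood-only and consistent.

(b) The dimension is one, and the estimator is any function of the data that is consistent for $\beta$ in every model on $\R^2$ with densities $f(\bz;\beta,\sigma_0)$, $\beta\in\R$, whatever the measure $\mu$.
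\end{theorem}

Part (b) shows that the phenomenon does not depend on the extra point $*$ of Lemma \ref{lem.comp}. Its companion model has the same sample space and the same smooth, positive densities as \eqref{eq.lreg}.

\begin{remark}\label{rem.trade}
Each construction uses consistency at one parameter of one companion model. Let $\bb_1$ be its coefficient vector. For an arbitrary likelihood-only estimator, including MTE, the triangle inequality shows that $B(\eps)$ plus the asymptotic error on clean companion data is at least $b(\bb_1)$. In Theorem \ref{thm.reg} we can make $\bb_1$ differ from $\bb_0$ in one prescribed coordinate, so a sparsity constraint does not help.

Theorems \ref{thm.exp}--\ref{thm.sharp} allow observations to be replaced. Under mixture contamination $(1-\eps)P+\eps H$, the regression model and its companion still have a contaminated distribution in common. In that setting $b(\bb_1)$ is a lower bound for the sum of the maximum biases in the two models. We do not claim it for the regression model alone.
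\end{remark}

\section{Tangent Ratio Estimation}\label{sec.TRE}

Lemma \ref{lem.comp} suggests checking \eqref{eq.comp} robustly. If $\theta$ is the true parameter, the ratios $r_i=\ell_i(\theta')/\ell_i(\theta)$ have mean at most one for every $\theta'$. Applying the weight function of MTE to them gives
\begin{align}
\frac1n\sum_{i=1}^n\min\Big\{1,\frac{r_i}t\Big\}-\frac1t.\label{eq.weight}
\end{align}
This statistic has nonpositive mean on clean data, and contamination changes it by at most $\eps$. Its supremum over $\theta'$ and $t$ indicates how much contamination is needed to explain the data by $\theta$.

We subtract an allowance for sampling error. Let $\zeta\in(0,1]$ and $K\ge1$ be tuning parameters, let $m(p)=\min\{p,1-p\}$, and define
\begin{align*}
\hat S_{\theta,\theta'}(u)&=\frac1n\#\{i:\ell_i(\theta')>u\,\ell_i(\theta)\},\qquad
M(\theta)=\sup_{\theta'\in\Theta}\hat S_{\theta,\theta'}(1),\\
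D(\theta)&=\sup_{\theta'\in\Theta,\ t>0}\ \frac1t\bigg[\int_0^t\Big\{\hat S_{\theta,\theta'}(u)-2\sqrt{\zeta\,m(\hat S_{\theta,\theta'}(u))}\Big\}du-1\bigg].
\end{align*}
Without the square root, the expression being maximized is \eqref{eq.weight}. Given a set of candidates $\Theta_0\subset\Theta$, the \emph{tangent ratio estimator} (TRE) is any
\begin{align}
\hat\theta\in\arg\min\Big\{M(\theta):\ \theta\in\Theta_0,\ D(\theta)\le K\inf_{\Theta_0}D+\zeta\Big\}.\label{eq.TRE}
\end{align}
Taking $\theta'=\theta$ and $t\to\infty$ shows that $D\ge0$, so the feasible set is not empty. The minimum exists because $M$ takes finitely many values.

Clipped likelihood ratios go back to \citet{Huber1965}, and the min--max form is that of $\rho$-estimation and minimum distance estimation. The criterion $M$ is a likelihood version of regression depth \citep{RH1999,Mizera2002}. We need it only for the constant in \eqref{eq.main}. Our other bounds hold for every feasible point of \eqref{eq.TRE}.

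\subsection{Consistency and Robustness for General Models}

Let $\Pi(N)$ be the largest number of subsets of $N$ points picked out by the sets $A(\theta,\theta',u)$, with $\theta\in\Theta_0$ and $\theta'\in\Theta$, and by their complements. From now on $C$ denotes an absolute constant whose value may change, and $c_K$ and $C_K$ are positive constants that depend only on $K$.

\begin{theorem}[Hellinger robustness]\label{thm.hell}
Suppose that $\theta_0\in\Theta_0$ and $n\zeta\ge8\ln\Pi(2n)$. Under any $\eps$-contamination of $P_{\theta_0}$, with probability at least $1-8\exp(-n\zeta/8)$, TRE satisfies
\[
h^2(P_{\hat\theta},P_{\theta_0})\le CK\{\eps+\zeta\ln(2/\zeta)\}.
\]
In particular, TRE with $\Theta_0=\Theta$, fixed $K$ and $\zeta=n^{-1/2}$ is a consistent likelihood-only estimator.
\end{theorem}

Since $\TV\le\sqrt2\,h$, the order $\sqrt\eps$ in Theorem \ref{thm.two} is exact.

\subsection{Maximum Bias with Fixed Dimensionality}

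\begin{theorem}[Optimal bias]\label{thm.fixed}
Consider model \eqref{eq.lreg} and TRE with $\Theta_0=\Theta$, fixed $K$ and $\zeta=n^{-1/2}$. Whether the variance is known or not, $B(\eps)\le C_K\,\eps\ln(1/\eps)$ for $0<\eps\le c_K$. If it is known, then
\[
\limsup_{\eps\to0}\frac{B(\eps)}{\eps\ln(1/\eps)}\le e\Big(1+\frac1K\Big).
\]
\end{theorem}

As $K$ is arbitrary, Theorems \ref{thm.sharp}--\ref{thm.fixed} prove \eqref{eq.main}.

The gain over $\sqrt\eps$ comes from the choice of competitor $\theta'$. Consider a candidate with error $b$. Against the true parameter, its mean likelihood ratio exceeds one by about $b^2$. Against a parameter at distance $\lambda$, on the far side of the truth, the excess is about $\lambda b$. Contamination can hide an excess of about $\eps^{1-\lambda}$. The ratio $\eps^{1-\lambda}/\lambda$ is smallest at $\lambda=1/\ln(1/\eps)$, where it equals $e\,\eps\ln(1/\eps)$.

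\subsection{Error Bound under High-Dimensional Regression}

Now let $d$ depend on $n$, and suppose that $\bb_0$ has at most $s$ nonzero entries, where $s\ge1$ is known. Take
\[
\Theta_0=\{(\bb,\sigma):\|\bb\|_0\le s,\ \sigma>0\},\qquad\Theta=\{(\bb,\sigma):\|\bb\|_0\le2s,\ \sigma>0\}.
\]

\begin{theorem}[Sparse regression]\label{thm.high}
Let $\zeta=C_0s\ln(dn)/n$, where $n\ge2$ and $C_0$ is a sufficiently large absolute constant. Suppose that $\eps+\zeta\le c_K$. Under any $\eps$-contamination of model \eqref{eq.lreg}, with probability at least $1-8\exp(-n\zeta/8)$, TRE satisfies
\[
\|\Sigma^{1/2}(\hat\bb-\bb_0)\|_2\le C_K\,\sigma_0\bigg\{\eps\ln(1/\eps)+\sqrt{\frac{s\ln(dn)}n}\bigg\}.
\]
\end{theorem}

The estimator does not use $\eps$, $\sigma_0$ or $\Sigma$. The first term cannot be improved by a likelihood-only estimator that is consistent at $s$-sparse parameters, by Remark \ref{rem.trade}. The second is the minimax rate for clean data \citep{RWY2011} when $\Sigma=I$ and $\ln(dn)$ has the order of $\ln(d/s)$.

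The bound of \citet{Qin2017} for MTE with a Lasso penalty concerns solutions near $\bb_0$, for a bounded fixed design and $n$ at least of order $s^2\ln d$. Theorem \ref{thm.high} is global, needs $n$ only of order $s\ln(dn)$, and allows outliers in the covariates. On the other hand, it assumes a Gaussian design and a search over supports.

\section{Conclusion}\label{sec.concl}

An estimator that uses only likelihood values cannot be both consistent in all VC models and optimally robust to the replacement of observations. The best total variation error over all such models has order $\sqrt\eps$. In Gaussian linear regression the best maximum bias has order $\eps\ln(1/\eps)$, with constant $e$ when the variance is known. The bias of MTE can therefore be reduced almost quadratically with no further information about the model, but a logarithmic factor remains.

We have not determined the constant for unknown variance. We also have no efficient algorithm for \eqref{eq.TRE} and have not studied it numerically.

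\appendix
\section{Supplementary Materials: Proofs of the Lower Bounds}

If $\TV(P,Q)<\eps$, samples from $P$ and $Q$ can be coupled so that, with probability tending to one, they differ in at most $\eps n$ places. The adversary can then present an i.i.d.\ sample from $Q$. It is therefore enough to study the estimator under $Q$.

\begin{proof}[Proof of Lemma \ref{lem.comp}]
Let $d\mu'=dQ/f(\cdot;\theta_1)$ on $\mathcal Z$, let $\mu'(\{*\})=1$, and set $f(*;\theta)=1-\int_{\mathcal Z}f(\bz;\theta)\,d\mu'$. This number is nonnegative by \eqref{eq.comp} and is zero at $\theta_1$. We obtain a model whose distribution at $\theta_1$ is $Q$. Adding one point raises the VC dimension by at most one.
\end{proof}

Consistency in the companion model implies that, under $Q$,
\begin{align}
\int\Big(\sqrt{f(\bz;\hat\theta)/f(\bz;\theta_1)}-1\Big)^2dQ(\bz)\to0\quad\text{in probability}.\label{eq.ident}
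\end{align}
In our applications this gives $\hat\theta\to\theta_1$ in probability. Indeed, the log-ratio is either affine in $T$, with $T$ nondegenerate under $Q$, or a quadratic polynomial in $(\bx,y)$, with $Q$ having a nonzero absolutely continuous part. On these finite-dimensional spaces, convergence in $Q$-measure is equivalent to convergence of the coefficients. The coefficients include $\hat\theta-\theta_1$ in the first case. In the second they include the differences of $\bb/\sigma^2$ and of $1/(2\sigma^2)$.

\begin{proof}[Proof of Theorem \ref{thm.two}]
On $\{1,2,3\}$ define
\begin{align*}
f(\cdot;0)&=(1,1,0),& \mu&=(\tfrac12,\tfrac12,0),\\
f(\cdot;1)&=(1+\alpha,1-\alpha,1),& \mu'&=(\tfrac{1-\alpha}2,\tfrac{1+\alpha}2,\alpha^2).
\end{align*}
Both functions are probability densities with respect to both measures. In the model with measure $\mu'$, the distribution at $\theta=1$ is $Q=(\frac{1-\alpha^2}2,\frac{1-\alpha^2}2,\alpha^2)$. By consistency, $\hat\theta=1$ with probability tending to one under $Q$.

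Let $\{P_0,P_1\}$ be the model with measure $(1-\gamma)\mu+\gamma\mu'$, where $0<\gamma<\eps-\alpha^2$. Then $\TV(P_0,Q)\le\alpha^2+\gamma<\eps$. The first two points have total measure one, so $\TV(P_0,P_1)\ge\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.exp}]
Let $Q=P_{\theta_0}(\cdot\mid T\le c)$. The mean of $T$ under $Q$ is interior to the convex hull of its support. Since $\Theta$ is open, $\theta_1$ exists, and $\theta_1<\theta_0$. For a constant $\kappa>0$,
\[
\frac{dQ}{dP_{\theta_1}}=q(T),\qquad q(w)=\kappa\exp\{(\theta_0-\theta_1)w\}\one\{w\le c\}.
\]
Let $w_0$ solve $\kappa\exp\{(\theta_0-\theta_1)w_0\}=1$. Then $w_0<c$, since otherwise $\E_{\theta_1}q(T)<1$. Thus $q\ge1$ on $[w_0,c]$ and $q\le1$ elsewhere.

For any $\theta$, the ratio $f(\bz;\theta)/f(\bz;\theta_1)$ is a convex function $r(T)$. Let $l$ be the affine function that agrees with $r$ at $w_0$ and $c$. Then $(q-1)(r-l)\le0$ everywhere; this is the crossing argument of \citet{KN1963}. Since $T$ has the same mean under $Q$ and $P_{\theta_1}$,
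\[
\E_Qr-1=\E_{\theta_1}[(q-1)r]\le\E_{\theta_1}[(q-1)l]=0.
\]
So \eqref{eq.comp} holds. As $\TV(Q,P_{\theta_0})<\eps$, the result follows from \eqref{eq.ident}.
\end{proof}

\subsection*{Reduction of regression to a normal scale family}

Rescale $y$ so that $\sigma_0=1$, and let $P$ be the law \eqref{eq.lreg}. Fix any $\bv$ with $\bv^T\Sigma\bv=1$, and define the following functions of $\bz$:
\[
X=\bx^T\bv,\qquad Z=y-\bx^T\bb_0,\qquad U=\frac{Z-X}{\sqrt2},\qquad U'=\frac{Z+X}{\sqrt2}.
\]
Under $P$ the variables $U$, $U'$ and $\bx-X\Sigma\bv$ are independent, and they determine $\bz$. For $0<\eta<1$, let $P^\eta$ be the Gaussian law obtained by changing the variance of $U$ from $1$ to $1-\eta$. Under $P^\eta$, both $X$ and $Z$ have variance $1-\eta/2$, and their covariance is $\eta/2$. Hence $y$ given $\bx$ is $N(\bx^T\bb_1,\sigma_1^2)$, where
\begin{align}
\bb_1=\bb_0+\frac\eta{2-\eta}\bv,\qquad\sigma_1^2=\frac{1-\eta}{1-\eta/2}<1.\label{eq.beta1}
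\end{align}
Multiplying $P^\eta$ by $f(\bz;\bb,\sigma)/f(\bz;\bb_1,\sigma_1)$ gives another nondegenerate centered Gaussian law. Let $N$ denote a standard normal variable. For each $(\bb,\sigma)$ there is therefore $\tau>0$ such that, for all $q\ge0$,
\begin{align}
\int\frac{f(\bz;\bb,\sigma)}{f(\bz;\bb_1,\sigma_1)}\,q(U)\,dP^\eta=\E\,q(\tau N).\label{eq.reduce}
\end{align}
For known variance we also use the identity
\begin{align}
R_{\bb}(\bz):=\frac{f(\bz;\bb,1)}{f(\bz;\bb_1,1)}=\bigg\{\frac{f(\bz;\bb,\sigma_1)}{f(\bz;\bb_1,\sigma_1)}\bigg\}^{\sigma_1^2}.\label{eq.power}
\end{align}

\begin{proof}[Proof of Theorem \ref{thm.reg}]
Let $Q=P(\cdot\mid |U|\le c)$ and $\eta=2c\varphi(c)/(1-\eps)$, so that $\E_QU^2=1-\eta$. Then $dQ=q(U)\,dP^\eta$, where $q$ is the density of the truncated normal law with respect to $N(0,1-\eta)$. The proof of Theorem \ref{thm.exp}, applied to the family $N(0,\tau^2)$ with $T=U^2$, gives $\E\,q(\tau N)\le1$ for all $\tau>0$.

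By \eqref{eq.reduce}, condition \eqref{eq.comp} holds at $(\bb_1,\sigma_1)$. By \eqref{eq.power} and Jensen's inequality it also holds at $\bb_1$ in the model with known variance. In both cases $b(\hat\bb)\to\eta/(2-\eta)$ under $Q$, which is the stated quantity. Here $\TV(P,Q)=\eps$, so we apply the construction at levels increasing to $\eps$ and use continuity. The asymptotic form follows from $2\varphi(c)\sim c\eps$ and $c^2\sim2\ln(1/\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.sharp}]
Fix $\kappa\in(0,1)$. Put $\eps'=(1-\kappa)\eps$, define $c$ by $P(|N|>c)=\eps'$, and use \eqref{eq.beta1} with
\[
\eta=\frac{e\,\eps'c^2}{1+\kappa},\qquad\text{so that}\qquad b(\bb_1)\sim e\,\frac{1-\kappa}{1+\kappa}\,\eps\ln(1/\eps).
\]
We choose $\kappa$ small in terms of $\xi$, and then $\eps$ small in terms of $\kappa$. Let $P_c$ be the restriction of $P$ to $\{|U|\le c\}$, without renormalization. Then $dP_c=q(U)\,dP^\eta$, where
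\[
q(u)=\sqrt{1-\eta}\,\exp(\eta'u^2/2)\one\{|u|\le c\},\qquad\eta'=\eta/(1-\eta).
\]

\emph{Step 1: the function $J(\tau)=\E\,q(\tau N)$ has supremum less than one.} Note that $\eta'c^4\to0$ as $\eps\to0$. For $\tau\ge c^2$ we have $J(\tau)\le\exp(\eta'c^2/2)P(|N|\le1/c)\le1/2$. For $\tau\le c^2$, define $\nu>0$ by $\nu^{-2}=\tau^{-2}-\eta'$, so that $\nu^2\le2c^4$. Direct integration gives
\[
J(\tau)^2=\{1+\eta(\nu^2-1)\}(1-p)^2,\qquad p=P(|N|>c/\nu).
\]
We claim that $\eta(\nu^2-1)\le2p$. This is clear for $\nu\le1$. For $\nu>1$, the fact that $\exp(w^2/2)P(|N|>w)$ decreases in $w$ gives
\[
p\ge\eps'\exp\Big\{\frac{c^2(\nu^2-1)}{2\nu^2}\Big\}.
\]
If $\nu^2\le1+\kappa$, the claim follows from $\exp(w)\ge ew$. If $1+\kappa<\nu^2\le2c^4$, then $p\ge\eps'\exp\{c^2\kappa/(2+2\kappa)\}\ge\eta c^4$ for small $\eps$, and the claim follows again.

Hence $J(\tau)^2\le(1+2p)(1-p)^2<1$. The function $J$ is continuous and tends to $\sqrt{1-\eta}$ as $\tau\to0$, so $\sup J<1$. By \eqref{eq.reduce}, \eqref{eq.power} and Jensen's inequality, there is $\gamma>0$ such that for all $\bb$,
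\begin{align}
\int R_{\bb}^{1/\sigma_1^2}\,dP_c\le1,\qquad F_1(\bb):=\int R_{\bb}\,dP_c\le1-\gamma.\label{eq.slack}
\end{align}
The first bound gives uniform integrability, so $F_1$ is continuous.

\emph{Step 2: part (a).} Let $H$ be the law with $\bx\sim N(\mathbf 0,\Lambda^2I)$ and $y=\bx^T\bb_1$. Put
\[
F(\bb)=\int R_{\bb}\,d(P_c+\eps'H)=F_1(\bb)+\eps'\big(1+\Lambda^2\|\bb-\bb_1\|_2^2\big)^{-1/2}.
\]
We have $F(\bb_1)=1$, and $F(\bb)<1$ when $\|\bb-\bb_1\|_2\ge1/(\gamma\Lambda)$. So $F$ has a global maximizer $\bb_\Lambda$, and $\bb_\Lambda\to\bb_1$ as $\Lambda\to\infty$. Moreover $1\le F(\bb_\Lambda)\le F_1(\bb_\Lambda)+\eps'\to1$. Define the distribution
\[
dQ=\frac{R_{\bb_\Lambda}}{F(\bb_\Lambda)}\,d(P_c+\eps'H).
\]
It satisfies \eqref{eq.comp} at $\bb_\Lambda$, because the integral there equals $F(\bb)/F(\bb_\Lambda)$. By bounded convergence,
\[
\TV(P,Q)\le1-\int\min\{1,R_{\bb_\Lambda}/F(\bb_\Lambda)\}\,dP_c\to\eps'<\eps.
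\]
Thus $B(\eps)\ge b(\bb_\Lambda)$ for all large $\Lambda$, and so $B(\eps)\ge b(\bb_1)$.

\emph{Step 3: part (b).} Choose $\bar x$ with $P(|x|>\bar x)<\eps-\eps'$, and let $d\mu_1=\one\{|x|\le\bar x\}\,dP_c/\varphi(y-x\beta_1)$. By \eqref{eq.slack}, $\int\varphi(y-x\beta)\,d\mu_1\le1-\gamma$ for all $\beta$. For $\Lambda>\bar x$ put $\nu_x=(1-x^2/\Lambda^2)^{1/2}$ and
\[
\tilde F(w)=\int\nu_x^{-1}\varphi\big((y-xw)/\nu_x\big)\,d\mu_1.
\]
Since $\nu_{\bar x}\le\nu_x\le1$, we have $\tilde F\le(1-\gamma)/\nu_{\bar x}\le1$ for large $\Lambda$. Convolution of normal densities gives
\[
\int\Lambda\varphi(\Lambda w-\Lambda\beta)\tilde F(w)\,dw=\int\varphi(y-x\beta)\,d\mu_1.
\]
Let $\mu_2$ be the image of the measure $\Lambda\{1-\tilde F(w)\}\,dw$ under $w\mapsto(x,y)=(\Lambda,\Lambda w)$. Then $\int\varphi(y-x\beta)\,d(\mu_1+\mu_2)=1$ for every $\beta$. The distribution $Q$ of this model at $\beta_1$ is at least as large as $P$ on every subset of $\{|U|\le c,\ |x|\le\bar x\}$. Hence $\TV(P,Q)<\eps$, and consistency gives $B(\eps)\ge b(\beta_1)$.
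\end{proof}

\section{Supplementary Materials: Proofs of the Upper Bounds}

Let $P=P_{\theta_0}$, let $P_n$ be the empirical distribution before contamination, and put $\eps_n=(\sqrt\eps+\sqrt\zeta)^2$. We use the relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem 5.1]{BBL2005}. For a class of sets with growth function $\Pi$, each of
\[
\sup_A\frac{P(A)-P_n(A)}{\sqrt{P(A)}}\qquad\text{and}\qquad\sup_A\frac{P_n(A)-P(A)}{\sqrt{P_n(A)}}
\]
exceeds $\sqrt\zeta$ with probability at most $4\Pi(2n)\exp(-n\zeta/4)$. If $n\zeta\ge8\ln\Pi(2n)$, then with probability at least $1-8\exp(-n\zeta/8)$,
\begin{align}
\big|\sqrt{P_n(A)}-\sqrt{P(A)}\big|\le\sqrt\zeta\label{eq.VC}
\end{align}
for all the sets $A(\theta,\theta',u)$ with $\theta\in\Theta_0$, and for their complements. We work on this event.

\begin{lemma}\label{lem.basic}
We have $D(\theta_0)\le\eps_n$, so every feasible point of \eqref{eq.TRE} has $D(\theta)\le(K+1)\eps_n$. For $\theta\in\Theta_0$ and $\theta'\in\Theta$, let $r=f(\bz;\theta')/f(\bz;\theta)$, with $0/0=0$, and let $S(u)=P(r>u)$. Then for all $t>0$,
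\begin{align}
\E\min\{r,t\}-1\le t\big\{D(\theta)+\eps_n+4\sqrt{\zeta\eps_n}\big\}+4\sqrt\zeta\int_0^t\sqrt{m(S(u))}\,du.\label{eq.key}
\end{align}
\end{lemma}

\begin{proof}
Write $\hat S=\hat S_{\theta,\theta'}(u)$ and $S_n=P_n(r>u)$. Applying \eqref{eq.VC} to the set and to its complement gives $|S_n-S|\le2\sqrt{\zeta m(S_n)}+\zeta$ and $\sqrt{m(S_n)}\le\sqrt{m(S)}+\sqrt\zeta$. Since $|\hat S-S_n|\le\eps$,
\[
|\hat S-S|\le\eps_n+2\sqrt{\zeta m(\hat S)},\qquad\sqrt{m(\hat S)}\le\sqrt{m(S)}+\sqrt{\eps_n}.
\]
Also $\int_0^tS(u)\,du=\E\min\{r,t\}$. For $\theta=\theta_0$ this is at most one, and the first inequality gives $D(\theta_0)\le\eps_n$. For general $\theta$, the first inequality and the definition of $D$ give
\[
\int_0^tS\,du\le1+t\{D(\theta)+\eps_n\}+4\sqrt\zeta\int_0^t\sqrt{m(\hat S)}\,du.
\]
The second inequality now yields \eqref{eq.key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.hell}]
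Let $\theta$ be feasible, and take $\theta'=\theta_0$ and $t=3$ in \eqref{eq.key}. Put
\[
W=\E\min\{r,3\}-1,\qquad g(r)=\min\{r,3\}+1/r-2,\qquad w_0=P_\theta\{f(\bz;\theta_0)=0\}.
\]
Since $\E(1/r)=1-w_0$, we have $W=\E g(r)+w_0$. The function $g$ equals $(r-1)^2/r$ for $r\le3$ and is at least one for $r>3$. Therefore $g(r)\ge(1-r^{-1/2})^2$ and $g(r)\ge(\min\{r,3\}-1)^2/4$. The first bound gives $W\ge2h^2(P_\theta,P)$. The second gives
\[
\int_0^3|u-1|\,m(S(u))\,du\le\tfrac12\E(\min\{r,3\}-1)^2\le2W.
\]
Where $|u-1|\ge\sqrt\zeta$, use $4\sqrt{\zeta m}\le|u-1|m/4+16\zeta/|u-1|$. Elsewhere use $m\le1$. Then \eqref{eq.key} becomes
\[
W\le3(K+6)\eps_n+W/2+16\zeta\ln(2/\zeta)+8\zeta.
\]
As $\eps_n\le2\eps+2\zeta$, the stated bound holds for every feasible $\theta$. In a VC model $\ln\Pi(2n)=O(\ln n)$ by Sauer's lemma, which proves the last assertion.
\end{proof}

\begin{lemma}\label{lem.local}
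In the settings of Theorems \ref{thm.fixed} and \ref{thm.high}, suppose that $\eps_n\le c_K$. Every feasible point of \eqref{eq.TRE} satisfies
\[
b(\bb)\le(C_*+o(1))\big\{D(\theta)+\eps_n+4\sqrt{\zeta\eps_n}\big\}\ln(1/\eps_n)+C\sqrt\zeta.
\]
Here $C_*$ is an absolute constant, equal to $e$ when the variance is known. The term $o(1)$ depends only on $\eps_n$ and vanishes as $\eps_n\to0$.
\end{lemma}

\begin{proof}
Put $L=\ln(1/\eps_n)$, $\lambda=1/L$, $a=(b(\bb),\sigma/\sigma_0-1)^T$ and $\delta=\|a\|_2$. We may assume $\delta>0$. A Gaussian integral gives
\[
\{1-h^2(P_\theta,P)\}^{-2}=1+\frac{a_1^2/2+a_2^2}{2(1+a_2)}.
\]
By the preceding proof, $\delta^2\le CK\eps_nL$. Hence $\delta\le\lambda/2$ if $c_K$ is small.

We choose the competitor
\[
\theta'=\theta_0+(1-\lambda/\delta)(\theta-\theta_0),\qquad a'=(1-\lambda/\delta)a.
\]
Since $\|a'\|_2\le\lambda$, its scale is positive. The support of its coefficient vector lies in the union of the supports of $\bb$ and $\bb_0$. So $\theta'\in\Theta$.

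Write $\bx^T(\bb-\bb_0)=\sigma_0a_1X$, where $X$ is standard normal and independent of $Z$. Then $r=g_{a'}(X,Z)/g_a(X,Z)$, where
\[
g_a(X,Z)=\frac{\varphi(X)}{1+a_2}\,\varphi\Big(\frac{Z-a_1X}{1+a_2}\Big).
\]
The variable $G=(X^2+Z^2)/2$ is standard exponential. Differentiation shows that $\|\nabla_a\ln g_a\|_2\le C_1(1+G)$ for $\|a\|_2\le1/2$, with $C_1$ absolute. In particular,
\begin{align}
|\ln r|\le C_1\lambda(1+G).\label{eq.logr}
\end{align}

\emph{The mean of $r$.} We have
\[
\E r-1=\int\frac{(g_a-g_{a'})(g_a-g_0)}{g_a}=(a-a')^T\mathcal I\,a,
\]
where
\[
\mathcal I=\int_0^1\!\!\int_0^1\!\!\int\frac{\nabla g_{a'+w(a-a')}\,\nabla g_{w'a}^T}{g_a}\,d(X,Z)\,dw\,dw'.
\]
The integrand has norm at most $C_1^2(1+G)^2\exp\{3C_1\lambda(1+G)\}g_0$. By dominated convergence, $\mathcal I$ tends to the Fisher information $\mathrm{diag}(1,2)$ as $\lambda\to0$, uniformly over $\|a\|_2,\|a'\|_2\le\lambda$. Since $a-a'=\lambda a/\delta$,
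\[
\E r-1\ge(1-o(1))\lambda\delta.
\]

\emph{The effect of clipping.} Take $t=\exp\{C_1\lambda(1+L)\}\le\exp(2C_1)$. By \eqref{eq.logr},
\[
\E(r-t)_+\le t\int_L^\infty\big(e^{C_1\lambda(w-L)}-1\big)e^{-w}\,dw=t\eps_n\frac{C_1\lambda}{1-C_1\lambda}=o(\eps_n).
\]
If the variance is known, then $a_1=\delta\le\lambda/2$ and
\[
\ln r=-\lambda XZ-\lambda(\lambda/2-a_1)X^2\le\lambda G.
\]
In this case the same calculation gives $\E(r-t)_+=o(\eps_n)$ with $t=\exp(\lambda L)=e$.

\emph{The sampling term.} By \eqref{eq.logr},
\[
m(S(u))\le P(|\ln r|\ge|\ln u|)\le\exp\{1-|\ln u|/(C_1\lambda)\}.
\]
So $\int_0^t\sqrt{m(S(u))}\,du\le C\lambda$ for either choice of $t$.

We insert these three bounds into \eqref{eq.key}, use $\E\min\{r,t\}=\E r-\E(r-t)_+$, and divide by $\lambda$. Since $b(\bb)\le\delta$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.fixed}]
As $n\to\infty$, the event \eqref{eq.VC} has probability tending to one, $\zeta\to0$ and $\eps_n\to\eps$. The first assertion follows from Lemmas \ref{lem.basic} and \ref{lem.local}.

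Now let the variance be known. If $\bb_0$ is feasible, put $\tilde\bb=\bb_0$. Otherwise $K\inf D<D(\bb_0)\le\eps_n$, and we choose $\tilde\bb$ with $D(\tilde\bb)\le\inf D+\zeta\le\eps_n/K+\zeta$. In both cases $\tilde\bb$ is feasible, and by Lemma \ref{lem.local},
\begin{align}
b(\tilde\bb)\le\{e+o_\eps(1)\}(1+1/K)\,\eps\ln(1/\eps)+o_n(1).\label{eq.tilde}
\end{align}
The subscripts indicate the limits $\eps\to0$ and $n\to\infty$.

For any $\bb$ and $\bb'\ne\bb$, put $V=\bx^T(\bb'-\bb)$ and $Y=y-\bx^T\bb$. Then $A(\bb,\bb',1)=\{VY>V^2/2\}$. Its probability is at most
\[
P(VY>0)=\frac12+\frac1\pi\arcsin\mathrm{corr}(V,Y),
\]
and it approaches this value when $\bb'-\bb$ is scaled towards zero. The largest possible correlation is $b(\bb)/\sqrt{1+b(\bb)^2}$. Together with \eqref{eq.VC}, this gives
\[
\Big|M(\bb)-\frac12-\frac1\pi\arctan b(\bb)\Big|\le\eps+2\sqrt\zeta.
\]
Since $M(\hat\bb)\le M(\tilde\bb)$, we obtain $\arctan b(\hat\bb)\le b(\tilde\bb)+2\pi(\eps+2\sqrt\zeta)$. Combining this with \eqref{eq.tilde} completes the proof.
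\end{proof}

The last display also shows that minimizing $M$ alone gives $B(\eps)\le\tan(2\pi\eps)$ for $\eps<1/4$. This estimator is likelihood-only, so the consistency requirement in \eqref{eq.main} cannot be dropped.

\begin{proof}[Proof of Theorem \ref{thm.high}]
Fix the supports of $\bb$ and $\bb'$; at most $d^{3s}$ choices are needed. Each set $A(\theta,\theta',u)$ then has the form
\[
\{\bz:(\alpha y-\bx^T\bv)^2-(\alpha'y-\bx^T\bv')^2-w>0\},
\]
with $k\le3s+3$ real parameters. For each $\bz$, the left side is a polynomial of degree at most two in these parameters. On a finite set of points, raising $w$ slightly removes all ties without changing the subset picked out. By \citet{Warren1968}, $N\ge k$ polynomials of degree at most two in $k$ variables have at most $(8eN/k)^k$ strict sign patterns. Therefore $\ln\Pi(2n)\le Cs\ln(dn)$, and \eqref{eq.VC} holds with the stated probability if $C_0$ is large.

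Lemmas \ref{lem.basic} and \ref{lem.local} give $b(\hat\bb)\le C_K\eps_n\ln(1/\eps_n)+C\sqrt\zeta$. Finally,
\[
\eps_n\ln(1/\eps_n)\le2\eps\ln(1/\eps)+2\zeta\ln(1/\zeta)\le2\eps\ln(1/\eps)+2\sqrt\zeta.\qedhere
\]
\end{proof}

\end{document}
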